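\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\II{\mathcal{I}}
\def\JJ{\mathcal{J}}
\def\sto{\le_{\mathrm{st}}}
\newcommand{\1}{\boldsymbol{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf Age of information in non-preemptive systems with any buffer size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Messages with i.i.d.\ sizes of finite mean arrive as a Poisson process at a
single server that has room for $n$ of them and never interrupts a service.
We give closed formulas for the Laplace transform and the mean of the
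stationary age of information, under first-in-first-out service with blocking
for every $n\ge1$, and under last-in-first-out service with push-out for every
$n\ge2$. They extend the formulas of Kesidis, Konstantopoulos and Zazanis for
$n=2$. We prove that the age in the push-out system increases stochastically
with $n\ge2$, for every arrival rate and size distribution, and we determine
which pairs of these systems are always stochastically ordered. This settles
the conjecture of those authors that four small systems have stochastically
smaller age than all larger ones: it is true for the two-cell push-out system
and false for the other three. For sizes of finite variance, enlarging the
push-out buffer beyond two cells multiplies the mean age by less than $2$, and
this constant is sharp. The monotonicity in $n$ can fail for renewal arrivals.
\end{abstract}

\section{Introduction}

A monitor that receives status messages is usually interested only in the most
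recent one. Let $A(t)$ be the latest arrival time among the messages that a
processing system has delivered by time $t$. The age of information (AoI) is
\[
\alpha(t):=t-A(t).
\]
Delivering a message that is older than one already delivered leaves $\alpha$
unchanged. We ask how the stationary law of $\alpha$ depends on the amount of
storage.

We use the notation of Kesidis, Konstantopoulos and Zazanis \cite{KKZ}. There
is one server and a buffer of $n$ cells, one of which holds the message in
service. In $\BB_n$, $n\ge1$, messages are served in order of arrival (FIFO)
and an arrival that finds the buffer full is lost. In $\PP_n$, $n\ge2$, the
server always takes the newest waiting message (LIFO), and an arrival that
finds the buffer full pushes out the oldest waiting message. Neither system
interrupts a service. The one-cell system $\PP_1$, in which each arrival
replaces the message in service, is preemptive and appears here only for
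comparison.

The mean AoI in $\BB_1$, $\BB_2$ and $\PP_2$ was found for Poisson arrivals
and exponential sizes by Costa, Codreanu and Ephremides \cite{CCE}. For Poisson
arrivals and general sizes, Inoue, Masuyama, Takine and Tanaka \cite{IMTT}
obtained the Laplace transform for $\PP_2$ and for the two infinite-buffer
queues. The main theorems of \cite{KKZ} give the transforms for $\BB_2$ and
$\PP_2$ by a Markov-renewal argument; see also \cite{KKZ23}. The note
\cite{P3} carries that argument to the mean for $\PP_3$. It needs a case
analysis and computer algebra, gives no formula, and indicates that larger
buffers can be treated in the same way. Recently Cao \cite{Cao} gave a
recursion for the AoI distribution in the slotted FIFO blocking queue with
renewal arrivals and any capacity. That work does not treat push-out.

Less is known about comparisons between buffer sizes. Write $X\sto X'$ if
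$\P(X>x)\le\P(X'>x)$ for all $x$, and let $\alpha_\II$ be the stationary AoI
in system $\II$. Bedewy, Sun and Shroff \cite[Theorem 3]{BSS} showed that
serving the newest message first is stochastically optimal among
non-preemptive work-conserving policies with a \emph{given} buffer size.
Conjecture 2 of \cite{KKZ} asserts that, for Poisson arrivals and any size
distribution,
\begin{equation}\label{conj}
\alpha_\II\sto\alpha_\JJ\quad\text{for all }\II\in\{\PP_1,\BB_1,\PP_2,\BB_2\}
\text{ and }\JJ\in\{\PP_n,\BB_n:\ n\ge3\}.
\end{equation}
Its authors single out, and leave open, the chain of inequalities
\begin{equation}\label{chain}
\alpha_{\PP_2}\sto\alpha_{\PP_3}\sto\alpha_{\PP_4}\sto\cdots,
\end{equation}
and they note that it has no pathwise counterpart.

Except in Section \ref{nonpoisson}, arrivals are Poisson with rate
$\lambda>0$. Sizes are i.i.d.\ copies of a positive random variable $\sigma$,
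independent of the arrivals, with distribution $G$, Laplace transform $\hat G$
and finite mean $1/\mu$. We put $\rho=\lambda/\mu$ and $a=\hat G(\lambda)$.
No restriction is placed on $\rho$.

Our main results are Theorems \ref{thmB} and \ref{thmP}, which give the
transforms of $\alpha_{\BB_n}$ and $\alpha_{\PP_n}$ for every buffer size, and
Theorem \ref{thmmono}, which proves \eqref{chain}. For example, if $n\ge2$ and
$\E\sigma^2<\infty$, then
\[
\E\alpha_{\PP_n}=\frac1\mu+\frac1\lambda+(1-p_n)\frac{\mu\E\sigma^2}{2}
-p_n\frac{(\rho+a-1)(1-a^nu_n)}{\lambda a},
\]
where $u_0,u_1,\ldots$ is the classical sequence \eqref{cut} of the M/GI/1
queue and $p_n$ is the probability that the system is empty. For exponential
sizes with $\mu=1$ we have $p_n=1/(1+\rho+\cdots+\rho^n)$, and the transforms
are
\begin{align}
\E e^{-s\alpha_{\BB_n}}&=\frac{p_n}{1+s}\bigg[\frac{\rho}{(\rho+s)(1+s)}
+\sum_{j=1}^n\Big(\frac{\rho}{1+s}\Big)^j\bigg],\label{expB}\\
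\E e^{-s\alpha_{\PP_n}}&=\frac{\rho}{(\rho+s)(1+s)}\bigg[p_n+\frac{1-p_n}{1+s}
+\frac{p_n\rho s}{(1+s)^2}\Big(1-\frac{\rho^n}{(1+\rho+s)^n}\Big)\bigg].
\label{expP}
\end{align}

We also prove that $\PP_2$ is stochastically optimal among non-preemptive
policies that never leave the server idle after a new arrival, whatever their
buffer size (Theorem \ref{thmopt}). Theorem \ref{thmclass} lists all pairs
among the $\PP_n$ and $\BB_n$ that are ordered for every $\lambda$ and $G$.
It shows that \eqref{conj} holds for $\II=\PP_2$ and for none of the other
three choices.

The calculations in \cite{KKZ,P3} look backwards from a departure. For $n\ge3$
they must then keep track of deliveries of obsolete messages. We look forwards
instead, and compute the time until the first delivery of a message that has
not yet arrived. This device is not new: it is equation (20) of \cite{Cao},
and a version for periodic arrivals is used in \cite{CAG}. Our observation is
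that in $\PP_n$ this time is a monotone function of the present queue length,
and that the function does not depend on $n$.

Section \ref{basis} sets up the forward representation and the facts about the
queue that we need. Sections \ref{secB} and \ref{secP} treat $\BB_n$ and
$\PP_n$. Section \ref{compa} contains the comparisons, and Section \ref{final}
says what remains open.

\section{Basic framework}\label{basis}

The policies that we consider do not look at sizes. We may therefore attach
sizes to services instead of messages, and draw each one from $G$,
independently of the past, when the service begins. Each of $\BB_n$ and
$\PP_n$ regenerates when it empties, with cycles of finite mean, so it has a
unique stationary version. We always work with that version.

Call a message \emph{new} if it arrives after time $0$, and let $Y$ be the
first time at which a new message enters service.

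\begin{proposition}\label{forward}
Suppose that there is one server, no service is interrupted, sizes are drawn
as above, and $\alpha$ is stationary. The arrivals need not be Poisson. Then
$\alpha(0)$ has the law of $Y+\sigma$, with $\sigma$ independent of $Y$.
\end{proposition}

\begin{proof}
The first new message to be delivered is the one that enters service at $Y$.
It is delivered at $Y+\sigma$, where $\sigma$ is drawn independently of $Y$.
For $x>0$,
\[
\{\alpha(x)<x\}=\{A(x)>0\}=\{Y+\sigma\le x\}.
\]
By stationarity, $\P(\alpha(0)<x)=\P(Y+\sigma\le x)$ for all $x>0$. The two
distribution functions thus agree at their continuity points, and hence
everywhere.
\end{proof}

Let $\xi$ be the number of messages present at time $0$. If $\xi\ge1$, let $R$
be the remaining time of the current service. Let $\sigma_1,\sigma_2,\ldots$
be the lengths of the following services and $\tau$ the first arrival time
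after $0$. Then $(\xi,R)$, the sequence $(\sigma_k)$ and the arrivals after
$0$ are independent, and $\tau$ is exponential with rate $\lambda$. Put
\[
C_k:=R+\sigma_1+\cdots+\sigma_{k-1}\quad(k\ge1).
\]
The work present at time $0$ is $V:=C_\xi$ if $\xi\ge1$, and $V:=0$ otherwise.

For $n\ge2$ the pair $(\xi,R)$ has the same law in $\BB_n$ and $\PP_n$,
because in both systems an arrival adds one message unless $n$ are present.
This is the law of the M/GI/1/$n$ queue. Lemmas \ref{state} and \ref{work} are
classical in substance (see \cite{Takagi}). We prove them in the form that we
need.

Let $\pi_k(x)=e^{-\lambda x}(\lambda x)^k/k!$, $a_k=\E\pi_k(\sigma)$ and
$\bar a_k=\sum_{i\ge k}a_i$, so that $a_0=a$. Define positive numbers $u_j$ by
$u_0=1$ and
\begin{equation}\label{cut}
a\,u_{j+1}=\bar a_{j+1}+\sum_{i=1}^ju_i\,\bar a_{j+2-i},\qquad j\ge0.
\end{equation}
Put $c_1=u_0+u_1$ and $c_i=u_i$ for $i\ge2$. Subtracting consecutive equations
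in \eqref{cut} gives the equivalent form
\begin{equation}\label{balance}
u_{j-1}=\sum_{i=1}^jc_i\,a_{j-i},\qquad j\ge1.
\end{equation}
We set
\[
U_n:=\sum_{j=0}^{n-1}u_j,\qquad p_n:=\frac1{1+\rho U_n},\qquad
\hat G_I(s):=\mu\,\frac{1-\hat G(s)}{s},\qquad m_I:=\frac{\mu\E\sigma^2}{2}.
\]
Here $\hat G_I$ is the transform of the stationary residual law
$G_I(dr)=\mu(1-G(r))\,dr$, whose mean is $m_I$. Finally, for $j\ge0$ and
$n\ge1$ define
\begin{align}
\psi_j(s)&:=\Big(\frac{\lambda}{\lambda-s}\Big)^j\hat G(s)
+\sum_{i=1}^j\Big(\frac{\lambda}{\lambda-s}\Big)^{j-i+1}
\big(u_i\hat G(s)-u_{i-1}\big),\label{psi}\\
F_n(s)&:=\sum_{j=0}^{n-1}\psi_j(s)\,\hat G(s)^{j-1}.\label{F}
\end{align}
The next lemma shows that the singularity at $s=\lambda$ is removable.
Definition \eqref{psi} is equivalent to $\psi_0=\hat G$ and
\begin{equation}\label{rec}
(\lambda-s)\psi_j(s)=\lambda\big(\psi_{j-1}(s)+u_j\hat G(s)-u_{j-1}\big),
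\qquad j\ge1.
\end{equation}

\begin{lemma}\label{state}
For each $j\ge1$, $\psi_j$ is the Laplace transform of a measure $\omega_j$ on
$(0,\infty)$ of mass $u_j$. For every $n\ge1$ we have $\P(\xi=0)=p_n$ and
\begin{equation}\label{law}
\P(\xi\ge1,R\in dr)=(1-p_n)G_I(dr),\qquad
\P(\xi=j,R\in dr)=p_n\,\omega_j(dr)\quad(1\le j<n).
\end{equation}
The sequence $p_n$ decreases strictly, and its limit is $(1-\rho)^+$.
\end{lemma}

\begin{proof}
The number of messages left behind by a departure is a Markov chain on
$\{0,\ldots,n-1\}$. Equating the flows across the cut between $j$ and $j+1$
gives \eqref{cut} for $j\le n-2$, so the stationary law of the chain is
$u_j/U_n$. The mean time between departures is therefore
$1/\mu+1/(\lambda U_n)$, and the departure rate is $\lambda p_nU_n$.
Departures that empty the system have rate $\lambda p_n$ and are followed by
idle periods of mean $1/\lambda$. Hence $\P(\xi=0)=p_n$.

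For $1\le i<n$, services that begin with $i$ messages present have rate
$\lambda p_nc_i$. If $i\le j<n$, then $j$ messages are present $x$ time units
into such a service exactly when $j-i$ have arrived since it began. The Palm
inversion formula \cite{BB}, applied at the starts of services, now gives
\eqref{law} with
\[
\int f\,d\omega_j=\lambda\sum_{i=1}^jc_i\,
\E\int_0^\sigma\pi_{j-i}(x)f(\sigma-x)\,dx .
\]
To find the transform of $\omega_j$, let
$h_k(s)=\E\int_0^\sigma\pi_k(x)e^{-s(\sigma-x)}dx$ and $h_{-1}=0$. Since
$\pi_k'=\lambda(\pi_{k-1}-\pi_k)$, with $\pi_{-1}=0$, integration by parts
gives
\[
(\lambda-s)h_k=\lambda h_{k-1}+\1_{k=0}\,\hat G(s)-a_k .
\]
Take $k=j-i$, multiply by $\lambda c_i$, sum over $i$ and use \eqref{balance}.
The result is \eqref{rec}; for $j=1$ the term $\psi_0$ comes from the summand
$u_0$ of $c_1$. So $\omega_j$ has transform $\psi_j$. Setting $s=0$ in
\eqref{rec} gives $\psi_j(0)=u_j$.

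The $p_n$ decrease strictly because all $u_j$ are positive. Since
$p_nU_n=\P(\xi<n)\le1$, we have
\begin{equation}\label{busy}
1-p_n=\rho\,p_nU_n\le\min(1,\rho).
\end{equation}
If $U:=\sum_ju_j$ is infinite, then $p_n\to0$ and \eqref{busy} forces
$\rho\ge1$. If $U$ is finite, summing \eqref{cut} over $j$ gives
$a(U-1)=\rho+(U-1)(\rho-1+a)$. Then $\rho<1$, $U=1/(1-\rho)$ and
$p_n\to1-\rho$.
\end{proof}

\begin{lemma}\label{work}
For $n\ge1$ and $s>0$,
\begin{align}
\E[e^{-sV};\xi<n]&=p_nF_n(s),\label{w1}\\
\E[e^{-sR};\xi=n]&=p_n\frac\lambda s\big(u_{n-1}-\psi_{n-1}(s)\big),\label{w2}\\
\E[e^{-sV};\xi\ge1]&=p_n\,\rho\,\hat G_I(s)F_n(s).\label{w3}
\end{align}
Moreover,
\begin{equation}\label{Flambda}
F_n(\lambda)=(1-a^nu_n)/a .
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{w1} follows from \eqref{law}, since the term $j=0$ in \eqref{F}
equals $1$. Summing \eqref{rec} over $1\le j<n$ gives
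\[
\sum_{j=1}^{n-1}\psi_j(s)=\rho U_n\hat G_I(s)
-\frac\lambda s\big(u_{n-1}-\psi_{n-1}(s)\big).
\]
Multiply by $p_n$ and subtract from $\E[e^{-sR};\xi\ge1]=p_n\rho U_n\hat G_I(s)$
to obtain \eqref{w2}.

Next multiply \eqref{rec} by $\hat G(s)^{j-1}$ before summing. The terms
containing $u_j$ telescope, and we get
\[
s\big(F_n(s)-1\big)+\lambda\hat G(s)^{n-1}\big(u_{n-1}-\psi_{n-1}(s)\big)
=\lambda\big(1-\hat G(s)\big)F_n(s).
\]
By \eqref{w1} and \eqref{w2}, the left side is $s\,\E[e^{-sV};\xi\ge1]/p_n$.
This proves \eqref{w3}. Finally, \eqref{rec} at $s=\lambda$ says that
$\psi_j(\lambda)=u_j-au_{j+1}$ for $j\ge0$. The sum \eqref{F} then telescopes
to \eqref{Flambda}.
\end{proof}

\section{The $\BB_n$ system}\label{secB}

Under FIFO, a new message can be served only after all the work present at
time $0$ is done. The one complication is that a full buffer rejects arrivals
until time $R$.

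\begin{lemma}\label{YB}
In $\BB_n$ we have $Y=\max(V,\tau)$ on $\{\xi<n\}$. On $\{\xi=n\}$ we have
$Y=R+\max(V-R,\tau')$, where $\tau'$ is exponential with rate $\lambda$ and
independent of $(R,V)$.
\end{lemma}

\begin{proof}
If $\xi<n$, the first new message is accepted. If $\xi=n$, the first accepted
new message is the first one to arrive after time $R$, say at $R+\tau'$. In
both cases this message enters service as soon as it has arrived and the work
$V$ is finished.
\end{proof}

\begin{theorem}\label{thmB}
For every $n\ge1$ and $s>0$,
\[
\E e^{-s\alpha_{\BB_n}}=p_n\hat G(s)\bigg[1+\rho\hat G_I(s)F_n(s)
-\frac{s\,F_n(\lambda+s)
+\lambda\big(u_{n-1}-\psi_{n-1}(s)\big)\hat G(\lambda+s)^{n-1}}{\lambda+s}\bigg].
\]
\end{theorem}

\begin{proof}
For fixed $v\ge0$,
\[
\E e^{-s\max(v,\tau)}=e^{-sv}-\frac s{\lambda+s}\,e^{-(\lambda+s)v}.
\]
On $\{\xi=n\}$, $V-R$ is a sum of $n-1$ sizes that are independent of $R$.
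Lemma \ref{YB} therefore gives
\[
\E e^{-sY}=\E e^{-sV}-\frac s{\lambda+s}\Big(\E[e^{-(\lambda+s)V};\xi<n]
+\E[e^{-sR};\xi=n]\,\hat G(\lambda+s)^{n-1}\Big).
\]
Substitute \eqref{w1}--\eqref{w3} and multiply by $\hat G(s)$, as prescribed
by Proposition \ref{forward}.
\end{proof}

\begin{corollary}\label{meanB}
Suppose that $\E\sigma^2<\infty$, and let $b_n=\P(\xi=n)=1-p_nU_n$. Then
\[
\E\alpha_{\BB_n}=(1-p_n)m_I
+\frac1\mu\Big(1+p_n\sum_{j=1}^{n-1}(j-1)u_j+(n-1)b_n\Big)
+\frac1\lambda\Big(p_n\frac{1-a^nu_n}{a}+b_na^{n-1}\Big).
\]
\end{corollary}

\begin{proof}
Use Lemma \ref{YB} with $\E\max(v,\tau)=v+e^{-\lambda v}/\lambda$, together
with \eqref{w1}, \eqref{Flambda} and $\E V=(1-p_n)m_I+\E(\xi-1)^+/\mu$.
\end{proof}

For exponential sizes with $\mu=1$, one checks in \eqref{cut} and \eqref{rec}
that $u_j=\rho^j$ and $\psi_j(s)=\rho^j/(1+s)$. Hence
$F_n(s)=\sum_{j<n}(\rho/(1+s))^j$, and substitution gives the following.

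\begin{corollary}
For exponential sizes with $\mu=1$, the transform of $\alpha_{\BB_n}$ is
\eqref{expB}, and
\begin{equation}\label{meanBexp}
\E\alpha_{\BB_n}=1+\frac{1+\rho^{-1}+\sum_{j=1}^nj\rho^j}{\sum_{j=0}^n\rho^j}.
\end{equation}
\end{corollary}

\section{The $\PP_n$ system}\label{secP}

Throughout this section $n\ge2$. Define $y_0:=\tau$ and
\[
y_\infty:=\min\{C_k:\ C_k>\tau\},\qquad
y_j:=\begin{cases}y_\infty,&\tau<C_j,\\ \tau,&\tau\ge C_j,\end{cases}
\qquad j\ge1.
\]
These are functions of $R$, $\tau$ and $(\sigma_k)$ that do not involve $n$,
and
\begin{equation}\label{ymono}
y_0\le y_1\le y_2\le\cdots\le y_\infty .
\end{equation}

\begin{lemma}\label{YP}
In $\PP_n$, $Y=y_\xi$ almost surely.
\end{lemma}

\begin{proof}
Until time $\tau$ the server works on the messages present at time $0$. If
$\tau>V$, the first new message finds the system empty and $Y=\tau$. If
$\tau<V$, the service in progress at time $\tau$ ends at $y_\infty$. The newest
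waiting message at that moment arrived at or after $\tau$, so $Y=y_\infty$.
The events $\{\tau=C_k\}$ have probability zero.
\end{proof}

\begin{theorem}\label{thmP}
For every $n\ge2$ and $s>0$,
\[
\E e^{-s\alpha_{\PP_n}}=p_n\hat G(s)\,\frac\lambda{\lambda+s}
\bigg[1+\rho U_n\hat G_I(s)
+\Big(\frac{\lambda+s\hat G(\lambda+s)}{\lambda+s}-\hat G(s)\Big)
F_n(\lambda+s)\bigg].
\]
\end{theorem}

\begin{proof}
We first compute with $y_\infty$ in place of $y_\xi$, and then correct the
error. Given $\xi\ge1$, $R$ has law $G_I$ by \eqref{law}. The points $(C_k)$
then form a stationary renewal process that is independent of $\tau$. So
$y_\infty-\tau$ has law $G_I$ and is independent of $\tau$, and
\begin{equation}\label{yinf}
\E[e^{-sy_\infty};\xi\ge1]=(1-p_n)\frac\lambda{\lambda+s}\hat G_I(s).
\end{equation}

On $\{\xi\ge1\}$, the variables $y_\xi$ and $y_\infty$ differ only when
$\tau\ge V$. Given $\xi$ and $V$, this event has probability $e^{-\lambda V}$.
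Conditionally on it, $y_\xi-V$ is exponential with rate $\lambda$, while
$y_\infty-V$ is distributed as
\[
Z:=\text{the first partial sum }\sigma_1+\cdots+\sigma_k
\text{ that exceeds }\tau .
\]
Write $g=\hat G(\lambda+s)$. Conditioning on $\sigma_1$ gives
$\E e^{-sZ}=\hat G(s)-g+g\,\E e^{-sZ}$, so that
$\E e^{-sZ}=(\hat G(s)-g)/(1-g)$. Hence
\[
\E[e^{-sy_\xi}-e^{-sy_\infty};\xi\ge1]
=\E[e^{-(\lambda+s)V};\xi\ge1]
\Big(\frac\lambda{\lambda+s}-\frac{\hat G(s)-g}{1-g}\Big).
\]
By \eqref{w3}, the first factor on the right is
$p_n\lambda(1-g)F_n(\lambda+s)/(\lambda+s)$. The right side thus equals
\[
p_n\frac\lambda{\lambda+s}
\Big(\frac{\lambda+sg}{\lambda+s}-\hat G(s)\Big)F_n(\lambda+s).
\]
Add \eqref{yinf} and the contribution $p_n\lambda/(\lambda+s)$ of $\{\xi=0\}$,
and recall that $1-p_n=p_n\rho U_n$. This gives $\E e^{-sY}$, and Proposition
\ref{forward} completes the proof.
\end{proof}

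\begin{corollary}\label{meanP}
If $\E\sigma^2<\infty$ and $n\ge2$, then
\begin{equation}\label{meanPeq}
\E\alpha_{\PP_n}=\frac1\mu+\frac1\lambda+(1-p_n)m_I
-p_n\frac{(\rho+a-1)(1-a^nu_n)}{\lambda a}.
\end{equation}
\end{corollary}

\begin{proof}
The number of terms in $Z$ is geometric with mean $1/(1-a)$, so
$\E Z=1/(\mu(1-a))$ by Wald's identity. The decomposition in the last proof
gives
\[
\E Y=\frac1\lambda+(1-p_n)m_I
-\E[e^{-\lambda V};\xi\ge1]\Big(\frac1{\mu(1-a)}-\frac1\lambda\Big).
\]
By \eqref{w3} and \eqref{Flambda}, the expectation on the right is
$p_n(1-a)(1-a^nu_n)/a$.
\end{proof}

If $\E\sigma^2=\infty$, then the mean AoI is infinite in both $\BB_n$ and
$\PP_n$, because $Y\ge R$ on $\{\xi\ge1\}$.

\begin{corollary}
For exponential sizes with $\mu=1$, the transform of $\alpha_{\PP_n}$ is
\eqref{expP}, and
\[
\E\alpha_{\PP_n}=2+\frac1\rho
-p_n\Big(1+\rho-\frac{\rho^{n+1}}{(1+\rho)^n}\Big).
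\]
\end{corollary}

\begin{remark}\rm
For $n=2$ we have $U_2=1/a$ and
\[
F_2(s)=1+\frac{\lambda(\hat G(s)-a)}{a(\lambda-s)}.
\]
Theorems \ref{thmB} and \ref{thmP} then factor into Theorems 1 and 2 of
\cite{KKZ}. For $n=3$, the mean studied in \cite{P3} is \eqref{meanPeq} with
$U_3=(1-a_1)/a^2$ and $a^3u_3=(1-a_1)(1-a-a_1)-aa_2$. When $\rho<1$, the limit
of \eqref{expP} as $n\to\infty$ is the infinite-buffer formula of
\cite[Appendix A.4]{IMTT}.
\end{remark}

\section{Comparisons and optimality}\label{compa}

\subsection{Monotonicity in the buffer size}

The second inequality below is known \cite{BSS,KKZ}. We include it because we
need its strictness.

\begin{theorem}\label{thmmono}
For every $\lambda$, every $G$ and every $n\ge2$,
\[
\alpha_{\PP_n}\sto\alpha_{\PP_{n+1}}\qquad\text{and}\qquad
\alpha_{\PP_n}\sto\alpha_{\BB_n}.
\]
In neither inequality are the two laws equal.
\end{theorem}

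\begin{proof}
Let $f$ be bounded and nondecreasing on $[0,\infty)$. For $j\ge1$ put
\[
d_j(r):=\E\big[f(y_j+\sigma)-f(y_{j-1}+\sigma)\,\big|\,R=r\big],
\]
where $\sigma$ is independent of everything else. This function does not
depend on $n$, and it is nonnegative by \eqref{ymono}. Proposition
\ref{forward} and Lemma \ref{YP} give
\begin{equation}\label{layers}
\E f(\alpha_{\PP_n})=\E f(\tau+\sigma)+\sum_{j=1}^n\int d_j\,d\kappa_{n,j},
\end{equation}
where $\kappa_{n,j}(dr):=\P(\xi\ge j,R\in dr)$ in the system with $n$ cells.
By \eqref{law}, for $1\le j\le n$,
\[
\kappa_{n,j}=(1-p_n)G_I-p_n\sum_{i=1}^{j-1}\omega_i .
\]
Consequently, for $1\le j\le n$,
\[
\kappa_{n+1,j}-\kappa_{n,j}
=(p_n-p_{n+1})\Big(G_I+\sum_{i=1}^{j-1}\omega_i\Big),
\]
which is a positive measure. Passing from $n$ to $n+1$ therefore does not
decrease any term of \eqref{layers}, and it adds one nonnegative term. This
proves the first inequality. For $f(x)=-e^{-x}$ we have $d_1(r)>0$ for all
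$r>0$, since $y_1=\max(R,\tau)$. The term $j=1$ then increases strictly, so
the laws differ.

For the second inequality, realize both systems with the same $(\xi,R)$, the
same $(\sigma_k)$ and the same arrivals after $0$. We have
$y_\xi\le\max(V,\tau)$, whereas $Y\ge\max(V,\tau)$ in $\BB_n$. On the event
$\{\xi\ge2,\ \tau<R\}$, which has positive probability, $y_\xi=R<V$.
Proposition \ref{forward} gives the inequality and its strictness.
\end{proof}

\subsection{The cost of a large buffer}

Extra cells in $\PP_n$ are harmful, but their effect on the mean is bounded.

\begin{proposition}\label{cost}
If $\E\sigma^2<\infty$, then for all $n\ge3$,
\[
1<\frac{\E\alpha_{\PP_n}}{\E\alpha_{\PP_2}}<1+\min(\rho,1/\rho)\le2 .
\]
For each fixed $\rho$, the supremum of the ratio over $n$ and over such $G$ is
$1+\min(\rho,1/\rho)$.
\end{proposition}

\begin{proof}
The lower bound follows from Theorem \ref{thmmono}. We have
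$\rho+a-1=\E[\lambda\sigma+e^{-\lambda\sigma}-1]>0$, and $0<1-a^nu_n<1$ by
\eqref{Flambda}. Using \eqref{meanPeq}, \eqref{busy} and $p_2=a/(\rho+a)$, we
obtain
\[
\E\alpha_{\PP_n}\le\frac{1+\rho}\lambda+\min(1,\rho)\,m_I,\qquad
\E\alpha_{\PP_2}\ge\frac1\mu+\frac{1/\lambda+\rho m_I}{\rho+a}
>\frac{1+\rho+\rho^2}{\lambda(1+\rho)}+\frac{\rho\,m_I}{1+\rho}.
\]
Let $c=1+\min(\rho,1/\rho)=(1+\rho)/\max(1,\rho)$. Then $c$ times the last
expression equals
\[
\frac{1+\rho+\rho^2}{\lambda\max(1,\rho)}+\min(1,\rho)\,m_I ,
\]
which is at least the bound on $\E\alpha_{\PP_n}$. This proves the upper
bound.

For sharpness, $Y\ge R$ on $\{\xi\ge1\}$ gives $\E\alpha_{\PP_n}\ge(1-p_n)m_I$.
By Lemma \ref{state} and \eqref{meanPeq},
\[
\sup_n\frac{\E\alpha_{\PP_n}}{\E\alpha_{\PP_2}}
\ge\frac{\min(1,\rho)\,m_I}{1/\mu+1/\lambda+\rho m_I/(\rho+a)}.
\]
Let $\mu\sigma$ equal $\epsilon$ with probability $1-\epsilon$, and
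$(1-\epsilon+\epsilon^2)/\epsilon$ with probability $\epsilon$. Then
$\E\sigma=1/\mu$. As $\epsilon\to0$ we have $a\to1$ and $m_I\to\infty$, so the
right side tends to $c$.
\end{proof}

\subsection{Other arrival processes}\label{nonpoisson}

Theorem \ref{thmmono} needs no assumption on the shape of $G$. Under such an
assumption, monotonicity holds for all arrival patterns. In the next statement
$\alpha(t)=\infty$ before the first delivery.

\begin{proposition}
Suppose that $1-G(x)=\exp(-\int_0^xh)$ with $h$ nonincreasing, and let
$n\ge2$. Start $\PP_n$ and $\PP_{n+1}$ empty and feed them the same
deterministic, locally finite set of arrival times in $(0,\infty)$. Then
$\alpha_{\PP_n}(t)\sto\alpha_{\PP_{n+1}}(t)$ for every $t>0$.
\end{proposition}

\begin{proof}
Take a unit-rate Poisson process on $(0,\infty)^2$. In either system, let a
service that begins at time $b$ end at the first $v>b$ for which there is a
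point $(v,z)$ with $z\le h(v-b)$. In each system the service lengths are then
i.i.d.\ with law $G$. Almost surely no completion coincides with an arrival.

We claim that $\PP_n$ never holds more messages than $\PP_{n+1}$, and that
whenever $\PP_n$ is busy its current service began no earlier than that of
$\PP_{n+1}$. Arrivals preserve these properties, and so do completions in
$\PP_n$ alone. While the properties hold and $\PP_n$ is busy, a completion in
$\PP_{n+1}$ forces one in $\PP_n$, because $h$ is nonincreasing. Completions in
$\PP_{n+1}$ therefore preserve them too, and the claim follows by induction
over the events.

Fix $x>0$ and call a message new if it arrives after $t-x$. If there is no
such message, $\P(\alpha(t)<x)=0$ in both systems. Otherwise, as in Lemma
\ref{YP}, the first service of a new message begins at the first new arrival
if the server is idle, and at the next completion if it is busy. By the claim,
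this time $Y$ is no later in $\PP_n$ than in $\PP_{n+1}$. In each system
$\P(\alpha(t)<x)=\P(Y+\sigma\le t)$, with $\sigma$ independent of $Y$.
\end{proof}

Without a condition on either the arrivals or the sizes, \eqref{chain} is
false, even for the means.

\begin{proposition}
Let $\sigma=1$. There is a renewal arrival process with bounded interarrival
times for which, in stationarity, $\E\alpha_{\PP_3}<\E\alpha_{\PP_2}$.
\end{proposition}

\begin{proof}
Let $0<\epsilon<1/16$. A gap between arrivals equals $\epsilon^2$ with
probability $\epsilon$ (a \emph{short} gap). It equals $5/2$ or $4$ with
probability $\epsilon^2$ each (a \emph{long} gap), and equals $1$ otherwise. A
departure that coincides with an arrival is processed first. A gap of length
$4$ empties both systems, so both have unique stationary versions. In $\PP_n$
we have $Y=\tau+W_n$ with $0\le W_n\le1$. By Proposition \ref{forward} it
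suffices to show that $\E W_3<\E W_2$ for small $\epsilon$.

Suppose that an arrival finds $\PP_n$ empty and is followed by unit and short
gaps only, $k$ of them short, with $k\epsilon^2<1$. Each unit gap contains one
departure and each short gap contains none. Just after the last of these
arrivals there are thus $\min(k+1,n)$ messages present, and the current
service has $1-k\epsilon^2$ left to run.

The gap containing time $0$ is length-biased, and it is a unit gap with
probability tending to $1$ as $\epsilon\to0$. The earlier gaps are i.i.d.\ and
independent of it. Among these, let $N_1$ be the number of short gaps after
the last long one, and $N_2$ the number between the last two long ones. Then
$\P(N_i\ge k)=(1+2\epsilon)^{-k}$. Let $E$ be the event that the gap containing
$0$ is a unit gap and $2\le N_1,N_2\le\epsilon^{-3/2}$. We have $\P(E)\to1$,
and $(N_1+N_2)\epsilon^2\le2\sqrt\epsilon<1/2$ on $E$.

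Every long gap empties $\PP_2$. Hence $W_2=1-N_1\epsilon^2$ on $E$, and
$\E W_2\to1$.

Let $E'\subset E$ be the event that, in addition, the last long gap has length
$5/2$ and the previous one has length $4$. Then $\P(E')\to1/4$. On $E'$ the
work in $\PP_3$ at the start of the last long gap is $3-N_2\epsilon^2>5/2$.
The arrival that ends this gap therefore waits behind a service with
$1/2-N_2\epsilon^2$ left to run. From then until $\tau$ each arrival leaves at
least two messages in the system, so the server stays busy and
$W_3=1/2-(N_1+N_2)\epsilon^2$. Hence $\limsup_{\epsilon\to0}\E W_3\le7/8$.
\end{proof}

\subsection{The best systems}

We return to Poisson arrivals and general $G$. Consider a single-server policy
that never interrupts a service and is non-anticipating. The latter means
that, at each fixed time and at each start of a service, the later arrivals
and the sizes not yet drawn are independent of the past and have their
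prescribed laws. Call such a policy \emph{prompt} if
\begin{enumerate}
\item[(i)] a service begins whenever a message arrives while the server is
idle, and
\item[(ii)] if any message arrives during a service, another service begins as
soon as that one ends.
\end{enumerate}
Subject to these rules, the buffer size, the order of service and the
discarding rule are arbitrary. They may be random and may depend on the past.
For example, a work-conserving non-preemptive discipline that ignores sizes,
has at least two cells and loses messages only through overflow is prompt. The
system $\BB_1$ is not.

\begin{theorem}\label{thmopt}
Let $\alpha$ be the AoI of a prompt policy for which the arrivals, services
and deliveries are jointly stationary. Then $\alpha_{\PP_2}\sto\alpha(0)$.
\end{theorem}

\begin{proof}
Put $\eta=0$ if the server is idle at time $0$. If it is busy, put $\eta=1$
when no message has arrived since the current service began, and $\eta=2$
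otherwise. Define $R$, $\tau$, $\sigma_k$ and $y_j$ as before. The time $Y$ is
the start of a service, and $Y\ge\tau$. No service starts in $(0,R)$ if
$\eta\ge1$. By (ii), none starts in $(R,R+\sigma_1)$ if $\eta=2$. Hence
$Y\ge y_\eta$. In $\PP_2$ we have $\eta=\xi$ and $Y=y_\eta$.

Let $\nu$ be the rate at which services start, so that the server is busy with
probability $\beta=\nu/\mu$. When the time origin lies within a service,
$y_\eta$ is determined by the time elapsed in that service, its length, the
length of the next service, and the arrivals since it began. Under the Palm
probability at the starts of services, the last three have a joint law that
does not depend on the policy. By the Palm inversion formula, the conditional
law $L$ of $y_\eta$ given $\eta\ge1$ is therefore the same for all prompt
policies. Let $L_0$ be the exponential law with rate $\lambda$. Since
$y_\eta\ge\tau$ and $\tau$ is independent of $\eta$, $L$ stochastically
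dominates $L_0$. The law of $y_\eta$ is $(1-\beta)L_0+\beta L$, which is thus
stochastically nondecreasing in $\beta$.

It remains to show that $\PP_2$ minimizes $\beta$. By (ii), a service can be
followed by idle time only if no message arrives during it, an event of Palm
probability $a$. By (i), that idle time ends no later than the next arrival.
Hence $1-\beta\le\nu a/\lambda=\beta a/\rho$, that is,
\[
\beta\ge\frac\rho{\rho+a}=1-p_2 .
\]
So $Y$ is stochastically at least as large as it is in $\PP_2$, and
Proposition \ref{forward} completes the proof.
\end{proof}

We can now decide \eqref{conj}. We use the known formula
$\E\alpha_{\PP_1}=1/(\lambda a)$ for the preemptive system \cite{IMTT,KKZ}.

\begin{theorem}\label{thmclass}
Let $\II$ and $\JJ$ be distinct members of $\{\PP_n,\BB_n:\ n\ge1\}$. Then
$\alpha_\II\sto\alpha_\JJ$ holds for every $\lambda$ and every $G$ if and only
if
\[
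\II=\PP_m\quad\text{and}\quad\JJ\in\{\PP_n,\BB_n\}\quad\text{for some }
2\le m\le n .
\]
For every other ordered pair there are $\lambda$ and $G$, with
$\E\sigma^2<\infty$, such that $\E\alpha_\II>\E\alpha_\JJ$.
\end{theorem}

\begin{proof}
The listed pairs are ordered by Theorem \ref{thmmono}. Every other pair falls
under one of three cases.

\noindent{\em Case 1: $\II=\PP_1$.} Take $\sigma=1$ and let
$\lambda\to\infty$. Then $\E\alpha_{\PP_1}=e^\lambda/\lambda\to\infty$. If
$\JJ$ has $n$ cells, Lemmas \ref{YB} and \ref{YP} give
$\E\alpha_\JJ\le n+1+1/\lambda$.

\noindent{\em Case 2: $\II\ne\PP_1$, and either $\JJ=\PP_1$ or $\JJ$ has fewer
cells than $\II$.} Take $\lambda=1$. For $k\ge2$, let $G$ put mass $k^{-3/2}$
at $k$ and its remaining mass at $(1-k^{-1/2})/(1-k^{-3/2})$, so that $\mu=1$.
As $k\to\infty$ we have $m_I\to\infty$, while $G$ converges weakly to the unit
mass at $1$. Each $a_j$, $u_j$ and $p_n$ therefore converges to its value for
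$\sigma=1$. The limits $p_n^*$ are less than $1$ and strictly decreasing in
$n$. By Corollaries \ref{meanB} and \ref{meanP}, the mean AoI divided by $m_I$
tends to $1-p_n^*$ in a non-preemptive system with $n$ cells. In $\PP_1$ it
tends to $0$. Thus $\E\alpha_\II>\E\alpha_\JJ$ for large $k$.

\noindent{\em Case 3: $\II=\BB_m$ and $\JJ\in\{\PP_n,\BB_n\}$ with
$n\ge\max(m,2)$.} Take exponential sizes with $\mu=1$ and $\rho=1/n$. If
$n=m$, then $\JJ=\PP_m$ and Theorem \ref{thmmono} gives
$\E\alpha_\II>\E\alpha_\JJ$. Suppose that $n>m$, and put
$M_k=\E\alpha_{\BB_k}-1$. By \eqref{meanBexp}, $M_{k+1}$ is an average of $M_k$
and $k+1$ with positive weights. Also $M_k=\E Y>\E\tau=n$. Hence $M_{k+1}<M_k$
for all $k<n$, and
$\E\alpha_{\BB_m}>\E\alpha_{\BB_n}>\E\alpha_{\PP_n}$.
\end{proof}

\begin{corollary}
For every $\lambda$, every $G$ and every nondecreasing $f\ge0$, the minimum of
$\E f(\alpha_\II)$ over all the systems $\PP_n,\BB_n$, $n\ge1$, is attained by
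one of $\PP_1$, $\BB_1$, $\PP_2$.
\end{corollary}

\begin{remark}\rm
Among the evidence offered for \eqref{conj} in \cite[Section 5.6]{KKZ} is the
pathwise inequality $\alpha_{\BB_2}(t)\le\alpha_{\BB_3}(t)$. This inequality
cannot hold. For exponential sizes with $\mu=1$ and $\rho=1/3$, formula
\eqref{meanBexp} gives $\E\alpha_{\BB_2}=54/13>83/20=\E\alpha_{\BB_3}$. That
extra FIFO storage can reduce the age is not a new observation; see
\cite{Kam,Cao}.
\end{remark}

\section{Some final words}\label{final}

With Poisson arrivals, the AoI laws of $\BB_n$ and $\PP_n$ are now explicit for
every buffer size. Among prompt policies, one waiting cell that holds the
newest message is stochastically best. Within the two families, the only
competitors of $\PP_2$ are $\PP_1$ and $\BB_1$, and the choice among the three
depends on $\lambda$ and $G$.

Our formulas require Poisson arrivals. For other arrival processes we have
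shown only that monotonicity in the buffer size holds when the sizes have a
nonincreasing hazard rate, and that it can fail when they are constant. We do
not know which renewal processes give \eqref{chain} for every $G$. Theorem
\ref{thmopt} also leaves aside policies that preempt, or that keep the server
idle on purpose in order to wait for a fresher message.

\end{document}
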